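\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathrm E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\conv}{\stackrel{P_0}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Semiparametric posterior limits for a support boundary:\\
a phase transition at Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider estimation of the endpoint $\tht$ of a density
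$\tht^{-1}\eta(x/\tht)$ on $[0,\tht]$ with unknown shape $\eta$. For priors
on increasing shapes with uniformly bounded logarithmic derivative, the marginal
posterior is asymptotically exponential at rate $n^{-1}$ (Kleijn and Knapik
(2012) \cite{KK}). We determine its behaviour under the logistic Gaussian prior
$\eta\propto e^{\sigma B}$. If $B$ is Brownian motion, there is an explicit
critical amplitude $\sigma_c$. For $\sigma<\sigma_c$ the exponential
Bernstein--von~Mises limit holds. For $\sigma>\sigma_c$ the posterior converges
to $4(\sigma/\sigma_c)^2$ times the true endpoint. If $B$ is fractional Brownian
motion, the amplitude plays no role: the exponential limit holds for Hurst
indices above $1/2$, and the posterior escapes to infinity for Hurst indices
below $1/2$. These failures occur even for uniformly distributed data. The
threshold follows from the exact first-order asymptotics of the logarithm of the
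integrated likelihood, which also suggest a modified Brownian prior that gives the
exponential limit at every amplitude.
\end{abstract}

\section{Introduction}

The location of a jump in a density can be estimated at rate $n^{-1}$, and in
parametric models the posterior for a support boundary point has an exponential
limit \cite{IH,GS}. Kleijn and Knapik (2012) \cite{KK} carry this form of the
Bernstein--von~Mises theorem over to semiparametric models. One of their two
examples is the scale model
\begin{equation}\label{eq:model}
  p_{\tht,\eta}(x)=\frac1\tht\,\eta\Bigl(\frac x\tht\Bigr)\1_{[0,\tht]}(x),
\end{equation}
with $\eta$ a density on $[0,1]$. For a sample from $p_{\tht_0,\eta_0}$ with
maximum $X_{(n)}$, their limit for the posterior $\Pi_n$ reads
\begin{equation}\label{eq:bvm}
  \sup_A\Bigl|\,\Pi_n\bigl(n(\tht-X_{(n)})\in A\bigr)
   -\mathrm{Exp}_{\eta_0(1)/\tht_0}(A)\,\Bigr|\conv0,
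\end{equation}
where $\mathrm{Exp}_\lambda$ is the exponential distribution with rate $\lambda$.

The prior constructed in \cite{KK} starts from a Brownian path, passes it through
an arctangent and integrates the result. Every shape in the model is then increasing,
with logarithmic derivative below a fixed bound, and these restrictions are what
drives marginal convergence at rate $n^{-1}$. In the general theorem of that paper
marginal convergence is a hypothesis (condition (vi) of Theorem~3.1), which the
authors single out as the one most likely to cause trouble.

We ask what the marginal posterior does if the Brownian path is used as it is,
that is, under the logistic Gaussian prior \cite{Leonard,Lenk,vdVvZ}
\begin{equation}\label{eq:prior}
  \eta(x)=\frac{e^{\sigma B(x)}}{\int_0^1e^{\sigma B(y)}\,dy},\qquad x\in[0,1],
\end{equation}
with a fixed amplitude $\sigma>0$. The answer involves the constant
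\begin{equation}\label{eq:kappa}
  \kappa=\int_0^1\sqrt{2(e^{-u}-1+u)}\,du+\sqrt{8/e}=2.166\ldots
\end{equation}
To illustrate it, take the simplest data possible.

\begin{theorem}\label{thm:uniform}
Let $X_1,X_2,\ldots$ be i.i.d.\ uniform on $[0,\tht_0]$. Give $\tht$ a prior with a
continuous, strictly positive density on $(0,\infty)$ and, independently, give
$\eta$ the prior \eqref{eq:prior} with $B$ a Brownian motion. If
$\sigma<4\sqrt\kappa=5.887\ldots$, then \eqref{eq:bvm} holds. If
$\sigma>4\sqrt\kappa$, then the marginal posterior concentrates at the point
$\sigma^2\tht_0/(4\kappa)$, which exceeds $4\tht_0$.
\end{theorem}

This is a special case of Theorem~\ref{thm:BM}, which gives the threshold for
every $\eta_0$ whose logarithm is H\"older continuous of order greater than
$1/2$. Theorem~\ref{thm:fBM} shows that Brownian motion is the only fractional
Brownian motion with such a threshold. Smoother ones always yield \eqref{eq:bvm}
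and rougher ones always send the posterior to infinity.

Informally, the mechanism is as follows. With Hurst index $H$, the posterior
resolves the density down to the scale $h=n^{-1/(2H+1)}$. The logarithm of the
integrated likelihood contains a penalty of order $1/h$ for the effective number of
parameters. Increasing $\tht$ stretches the random path, which makes the prior
smoother on the range of the data and reduces the penalty by a fixed fraction. In
return the density has to drop to nearly zero at $\tht_0$, at a cost of order $nh$.
The two orders agree exactly when $H=1/2$, and then the constants decide.

To our knowledge, the posterior for a support endpoint has not been analysed
under \eqref{eq:prior}. Apart from \cite{KK}, the closest result is that of Kleijn
and Zhao (2019) \cite{KZ}. They prove consistency for support endpoints under a
condition on the mass near the endpoints that is imposed on the whole model, and
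their example confines the Brownian path to a bounded range. Bochkina and
Green (2014) \cite{BG} treat finite-dimensional nonregular models. Rei{\ss} and
Schmidt-Hieber (2020) \cite{RS1,RS2} study boundary curves of Poisson processes
whose intensity above the boundary is known. In regular semiparametric problems,
marginal inconsistency is known for Dirichlet priors \cite{DF}, and Gaussian priors
that are too smooth can cause bias \cite{Castillo}. Here the prior fails by
being too rough.

The penalty above is an Occam factor. For Brownian log-densities on a known domain it was
obtained by Bialek, Callan and Strong (1996) \cite{BCS} through a formal
saddle-point expansion, and Nemenman and Bialek (2002) \cite{NB} use it to
explain the selection of a smoothing parameter. We take the idea of expanding around
the saddle point from \cite{BCS}, and we make the leading term rigorous. The cost of
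the empty interval beyond the data is not a Gaussian quantity: it comes from a
nonlinear boundary layer, which produces the constant $\kappa$.

Section~\ref{sec:priors} states the posterior limits. Section~\ref{sec:general}
gives the main theorem on integrated likelihoods, which is derived in steps in
Section~\ref{sec:steps}. Section~\ref{sec:proofs} contains the longer proofs of
lemmas and the proofs of the theorems of Section~\ref{sec:priors}.

\subsection*{Notation and conventions}

The observations are i.i.d.\ from $P_0$, with density $p_0=p_{\tht_0,\eta_0}$ and
empirical measure $\PP_n$. We write $Pf=\int f\,dP$ and $\nu=\PP_n-P_0$.
``With high probability'' means with $P_0^n$-probability tending to one, and
$o_P$, $O_P$ refer to $P_0^n$. The posterior \emph{concentrates} at a point or on a
set if the mass of every neighbourhood tends to one in probability. The symbol
$\E$ denotes expectation over $B$ for fixed data. We put
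$\osc(f;I)=\sup_If-\inf_If$ and $\phi(u)=e^u-1-u$. Positive constants $c,C$ do not
depend on $n$ and may change from line to line.

\section{Gaussian priors and estimation of a support boundary point}
\label{sec:priors}

Throughout, the model is \eqref{eq:model} and we assume the following.
\begin{itemize}
\item The function $\log\eta_0$ is H\"older continuous on $[0,1]$ of some order
$\beta\in(1/2,1]$.
\item The prior for $\tht$ has a continuous, strictly positive density on $(0,\infty)$.
\item The process $B$ is fractional Brownian motion with Hurst index $H\in(0,1)$:
it is centred Gaussian, $B(0)=0$ and $\E(B(x)-B(y))^2=|x-y|^{2H}$.
\end{itemize}
The first assumption covers every true shape allowed in the scaling example of
\cite{KK}. Except in Theorem~\ref{thm:repair}, $\eta$ has the prior
\eqref{eq:prior} and is independent of $\tht$.

\subsection{Brownian priors}\label{sub:BM}

Define the critical amplitude $\sigma_c>0$ by
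\begin{equation}\label{eq:crit}
  \sigma_c^2=\frac{16\,\kappa\,\sqrt{\eta_0(1)}}{\int_0^1\sqrt{\eta_0(x)}\,dx}.
\end{equation}

\begin{theorem}\label{thm:BM}
Let $H=1/2$.
\begin{itemize}
\item[(i)] If $\sigma<\sigma_c$, the limit \eqref{eq:bvm} holds.
\item[(ii)] If $\sigma>\sigma_c$, the marginal posterior concentrates at
$4(\sigma/\sigma_c)^2\,\tht_0$.
\item[(iii)] If $\sigma=\sigma_c$, the marginal posterior concentrates on
$\{\tht_0,4\tht_0\}$.
\end{itemize}
Moreover, for every $\sigma$ there is an $r>1$ such that \eqref{eq:bvm} holds for
the posterior conditioned on $\tht\le r\tht_0$.
\end{theorem}

By the last assertion, no analysis of the likelihood near $\tht_0$ can detect the
failure in (ii). No amplitude is safe for all truths. If
$\eta_0(x)\propto e^{-\lambda x}$, then
$\sigma_c^2=8\kappa\lambda/(e^{\lambda/2}-1)$, so that standard Brownian motion
($\sigma=1$) gives an inconsistent posterior for $\lambda\ge11$.

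The order $1/2$ in the smoothness assumption cannot be lowered. By Doob's theorem
\cite{Doob} the marginal posterior is consistent at prior-almost every truth. Such
truths are H\"older of every order below $1/2$, and they satisfy $\sigma>\sigma_c$
with positive prior probability. We do not determine how the mass is divided in (iii),
nor the local shape of the posterior in (ii).

The inconsistency disappears if stretching the path does not make it smoother.

\begin{theorem}\label{thm:repair}
Let $H=1/2$ and suppose that, given $\tht$, the prior for $\eta$ is
\eqref{eq:prior} with $\sigma\sqrt\tht$ in place of $\sigma$. Then
\eqref{eq:bvm} holds for every $\sigma>0$.
\end{theorem}

\subsection{Fractional Brownian priors}\label{sub:fBM}

Away from $H=1/2$ the outcome depends neither on the amplitude nor on $\eta_0$.

\begin{theorem}\label{thm:fBM}
Let $\sigma>0$.
\begin{itemize}
\item[(i)] If $H>1/2$, the limit \eqref{eq:bvm} holds.
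\item[(ii)] If $H<1/2$, then $\Pi_n(\tht\le R)\conv0$ for every $R<\infty$.
\end{itemize}
\end{theorem}

\section{General results}\label{sec:general}

Dividing the data and $\tht$ by $\tht_0$ preserves our assumptions (in
Theorem~\ref{thm:repair} it changes the value of $\sigma$). From now on we
therefore take $\tht_0=1$, and write
\[
  T=X_{(n)},\qquad \gamma=p_0(1),\qquad L=\int_0^1\sqrt{p_0},\qquad
  w(x)=\log p_0(x\wedge1)\quad(x\ge0).
\]
Note that $1-T=O_P(n^{-1})$. For a continuous path $V$, let
$q_{\tht,V}=e^V\1_{[0,\tht]}/\int_0^\tht e^V$. By self-similarity, the prior law of
$(\tht,p_{\tht,\eta})$ is that of
\[
  \bigl(\tht,\,q_{\tht,s(\tht)B}\bigr),\qquad s(\tht)=\sigma\tht^{-H},
\]
with $B$ independent of $\tht$. In Theorem~\ref{thm:repair} the same is true with
$s(\tht)=\sigma$. We regard the prior $\Pi$ and the posterior as laws of
$(\tht,B)$, and denote by $Q$ the distribution with density
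$q=q_{\tht,s(\tht)B}$. Then $\Pi_n(\cA)=N_n(\cA)/D_n$, where
\[
  N_n(\cA)=\int_\cA\prod_{i=1}^n\frac q{p_0}(X_i)\,d\Pi
\]
and $D_n$ is the total mass of $N_n$.

It is useful to let $s$ and $\tht$ vary separately. For a set $A$ of paths that is
invariant under addition of constants, define the integrated likelihood
\[
  S_n(s,\tht;A)=\E\Bigl[\1_A(sB)\prod_{i=1}^n\frac{q_{\tht,sB}}{p_0}(X_i)\Bigr],
\]
and omit $A$ if it contains all paths. As a function of $\tht$, it vanishes
below $T$ and decreases on $[T,\infty)$. For $t>0$ put
\[
  A_t=\bigl\{V:\ \osc\bigl(V-w;\,[0,T]\cap n^{-1}\mathbb Z\bigr)>t\bigr\}.
\]

\begin{theorem}[Brownian integrated likelihood]\label{thm:main}
Let $H=1/2$ and let $\cS\subset(0,\infty)$ and $\cK\subset(1,\infty)$ be compact
intervals.
\begin{itemize}
\item[(i)] Uniformly in $s\in\cS$ and $\tht\in\cK$,
\[
  \frac{\log S_n(s,T)}{\sqrt n}\conv-\frac{sL}4,\qquad
  \frac{\log S_n(s,\tht)}{\sqrt n}\conv-\frac{sL}4-\frac{\kappa\sqrt\gamma}s.
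\]
\item[(ii)] For every $t>0$ there is a $c>0$ such that, with high probability, for
all $s\in\cS$,
\[
  \frac{S_n(s,T+n^{-1})}{S_n(s,T)}\ge c,\qquad
  \frac{S_n(s,T+tn^{-1/2})}{S_n(s,T)}\le e^{-c\sqrt n},\qquad
  \frac{S_n(s,T;A_t)}{S_n(s,T)}\le e^{-c\sqrt n}.
\]
\end{itemize}
\end{theorem}

The term $sL/4$ is the Occam penalty. The term $\kappa\sqrt\gamma/s$ is the cost
of an empty interval, and does not depend on its length. To substitute
$s=\sigma/\sqrt\tht$, define
\[
  a=\frac{\sigma L}4,\qquad b=\frac{\kappa\sqrt\gamma}\sigma,\qquad
  \Lambda(\tht)=\frac a{\sqrt\tht}+b\sqrt\tht.
\]

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:BM}, for every $\ep>0$ and every compact interval
$\cK\subset(1,\infty)$ of positive length,
\[
  -a+o_P(1)\le\frac{\log N_n(\tht\le1+\ep)}{\sqrt n}\le-\frac a{\sqrt{1+\ep}}+o_P(1),
  \qquad
  \frac{\log N_n(\tht\in\cK)}{\sqrt n}\conv-\min_\cK\Lambda.
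\]
\end{corollary}

\begin{proof}
Integrate $S_n(s(\tht),\tht)$ against the prior for $\tht$. For the lower bound,
restrict to $[T,T+n^{-1}]$ and use the first assertions of (i) and (ii). For the
upper bound use $S_n(s,\tht)\le S_n(s,T)$. The limit follows from the second
assertion of (i).
\end{proof}

\section{Asymptotics of the integrated likelihood}\label{sec:steps}

In Subsection~\ref{sub:centre} we factor the integrated likelihood exactly into a
maximized penalized likelihood and a fluctuation integral. The latter depends on
the data only through $T$ and a density estimator, and uniform consistency of that
estimator suffices to evaluate it (Subsection~\ref{sub:fluct}). In these two
subsections $H=1/2$ and $s$ ranges over $\cS$. Subsection~\ref{sub:marginal}
provides two lemmas on marginal posteriors that are valid for all $H$.

\subsection{Centring at the penalized likelihood estimator}\label{sub:centre}

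Let $\HH_t$ be the space of absolutely continuous functions on $[0,t]$ with
square-integrable derivative. For $t\in\{T,1\}$ and $v\in\HH_t$ set
\[
  J_t(v)=n\PP_n(v-w)-n\int_0^te^v+n-\frac1{2s^2}\int_0^t(v')^2 .
\]
The functional $J_T$ is continuous and strictly concave. If $\bar v$ is the average
of $v$ over $[0,T]$, then $\PP_nv\le\bar v+\|v'\|_2$ and $\int_0^Te^v\ge Te^{\bar v}$, so
$-J_T$ is coercive. Hence there is a unique maximizer $\hat v=\hat v_s$, an estimator
of the type studied by Silverman (1982) \cite{Silverman}. Extend it by the constant
$\hat v(T)$ beyond $T$ and put $\hat p=e^{\hat v}$ and $\hat J_n(s)=J_T(\hat v)$. The
Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
  \frac1{ns^2}\int_0^T\hat v'u'=\PP_nu-\int_0^T\hat p\,u,\qquad u\in\HH_T.
\end{equation}
Let $\WW_s$ be the $\sigma$-finite law of $u+sB$ on $[0,\infty)$ when $u$ has
Lebesgue measure as its distribution, and define
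\[
  d\mu(U)=\exp\Bigl(-n\int_0^T\hat p\,\phi(U)\Bigr)\,d\WW_s(U).
\]

\begin{lemma}\label{lem:factor}
With $c_n=n^ne^{-n}/(n-1)!\sim\sqrt{n/(2\pi)}$, we have for all $\tht\ge T$,
\[
  S_n(s,\tht;A)=c_n\,e^{\hat J_n(s)}\int\1_A(\hat v+U)
   \exp\Bigl(-n\hat p(T)\int_T^\tht e^U\Bigr)\,d\mu(U).
\]
\end{lemma}

\begin{proof}
The gamma integral $\int_\RR\exp(nu-nze^u)\,du=(n-1)!\,(nz)^{-n}$, applied with
$z=\int_0^\tht e^{sB}$, gives
\[
  S_n(s,\tht;A)=c_n\int\1_A(V)\exp\Bigl(n\PP_n(V-w)-n\int_0^\tht e^V+n\Bigr)\,d\WW_s(V).
\]
Substitute $V=\hat v+U$. The Cameron--Martin formula contributes the factor
$\exp(-s^{-2}\int\hat v'\,dU-\frac12s^{-2}\int(\hat v')^2)$. By \eqref{eq:EL},
$\hat v'(x)=ns^2(\PP_n(x,T]-\int_x^T\hat p)$ has bounded variation. So
$\int\hat v'\,dU$ is a Riemann--Stieltjes integral and \eqref{eq:EL} extends to
$s^{-2}\int\hat v'\,dU=n\PP_nU-n\int_0^T\hat p\,U$. The terms $n\PP_nU$ cancel and
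the assertion follows.
\end{proof}

\begin{lemma}\label{lem:MAP}
Uniformly in $s\in\cS$, we have $\sup_{[0,1]}|\hat v_s-w|\conv0$ and
$n^{-1/2}\hat J_n(s)\conv sL/4$.
\end{lemma}

The proof is in Subsection~\ref{sub:proofMAP}.

\subsection{Fluctuations and the cost of an empty interval}\label{sub:fluct}

Let $\Phi(u)=|\int_0^u\sqrt{2\phi}\,|$. This function is smooth, with $\Phi''>0$,
$\Phi(0)=\Phi'(0)=0$ and $\Phi''(0)=1$. We need two modifications of its tails. Fix a
continuous $\chi$ with $\1_{[-2,2]}\le\chi\le\1_{[-3,3]}$ and define
\[
  \Phi_-''=\chi\Phi'',\quad\Phi_-(0)=\Phi_-'(0)=0,\qquad
  \Phi_+(u)=\Phi(u)+\max(-u-2,0)^3.
\]
Both are convex, of class $C^2$ and equal to $\Phi$ on $[-2,2]$. Inspection near
$0$ and $\pm\infty$ shows that
\begin{align}
  \tfrac12(\Phi_-')^2&\le\phi, & \Phi_-&\le C\phi, & \Phi_-''&\ge1-C\sqrt\phi,
    \label{eq:minus}\\
  \tfrac12(\Phi_+')^2&\ge\phi, & \Phi_+&\le C(\Phi_+')^2, & \Phi_+''&\le1+C|\Phi_+'|.
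    \label{eq:plus}
\end{align}
Since $\Phi'(-1)=-\sqrt{2/e}$, the convex functions $\Phi_\pm(u)+\sqrt8\,e^{u/2}$ are
minimal at $u=-1$, so that
\begin{equation}\label{eq:min}
  \min_u\bigl(\Phi_\pm(u)+\sqrt8\,e^{u/2}\bigr)=\kappa.
\end{equation}

\begin{lemma}\label{lem:bulk}
Let $\psi_x$ be the Lebesgue density of $U(x)$ under $\mu$, and let $\ep\in(0,1)$.
With high probability, for all $s\in\cS$, $x\in[0,T]$ and $u\in\RR$,
\begin{align*}
  \log\psi_x(u)&\le-(1-\ep)\sqrt n\,\Bigl(\frac{sL}2+\frac{\sqrt{p_0(x)}}s\,\Phi_-(u)\Bigr),\\
  \log\psi_T(u)&\ge-(1+\ep)\sqrt n\,\Bigl(\frac{sL}2+\frac{\sqrt\gamma}s\,\Phi_+(u)\Bigr).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $g_s(\lambda,\tau)=\E\exp(-\lambda\int_0^\tau e^{sB})$ and $\ep\in(0,1)$. For $s$
and $\tau$ in compact subsets of $(0,\infty)$ and all $\lambda>0$,
\[
  \Bigl|\log g_s(\lambda,\tau)+\frac{\sqrt{8\lambda}}s\Bigr|
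  \le\ep\,\frac{\sqrt{8\lambda}}s+C.
\]
\end{lemma}

Both lemmas are proved in Subsection~\ref{sub:proofFK}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All statements below are uniform in $s\in\cS$. By Lemma~\ref{lem:factor} and the
Markov property at $T$,
\[
  S_n(s,\tht)=c_ne^{\hat J_n(s)}Z(\tht),\qquad
  Z(\tht)=\int\psi_T(u)\,g_s\bigl(n\hat p(T)e^u,\tht-T\bigr)\,du.
\]
We apply Laplace's method. For upper bounds we use
$\int_Ie^{-kF}\le e^{-(k-1)\inf_IF}\int e^{-F}$ for $k\ge1$, noting that
$e^{-\Phi_-}$ is integrable. For lower bounds we integrate over a small neighbourhood
of the minimizer. Since $\ep$ is arbitrary in Lemmas~\ref{lem:bulk}
and~\ref{lem:gap} and $\hat p(T)\conv\gamma$, we obtain from \eqref{eq:min},
uniformly in $\tht\in\cK$,
\[
  \frac{\log Z(T)}{\sqrt n}\conv-\frac{sL}2,\qquad
  \frac{\log Z(\tht)}{\sqrt n}\conv-\frac{sL}2-\frac{\kappa\sqrt\gamma}s .
\]
Together with Lemma~\ref{lem:MAP} this proves (i).

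Let $\bar\mu=\mu/Z(T)$, a probability measure. Given $t>0$, take $\ep$ small compared
with $\Phi_-(\pm t)$ in Lemma~\ref{lem:bulk}. The same argument shows that, with
high probability,
\begin{equation}\label{eq:tail}
  \sup_{x\in[0,T]}\bar\mu\bigl(|U(x)|>t\bigr)\le e^{-c\sqrt n}.
\end{equation}
If $\hat v+U\in A_t$ and $|\hat v-w|\le t/4$, then $|U|>t/4$ at one of at most $n+1$ grid
points. This gives the third inequality in (ii). For the other two, note that
$Z(\tht)/Z(T)$ is the $\bar\mu$-expectation of $g_s(\lambda,\tht-T)$ at
$\lambda=n\hat p(T)e^{U(T)}$. By \eqref{eq:tail}, $\lambda$ lies between $cn$ and $Cn$
outside a set of $\bar\mu$-measure at most $e^{-c\sqrt n}$. Jensen's inequality and the
reflection principle (applied to the event $\min_{[0,\tau]}sB<-1$) give
\[
  \exp\bigl(-\lambda\tau e^{s^2\tau/2}\bigr)\le g_s(\lambda,\tau)
  \le e^{-\lambda\tau/e}+e^{-1/(2s^2\tau)}.
\]
Take $\tau=n^{-1}$ on the left and $\tau=tn^{-1/2}$ on the right.
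\end{proof}

\subsection{Marginal posterior convergence and exponentiality}\label{sub:marginal}

We use the standard testing argument \cite{GGV} in the following form. If $\cA_n$ are
non-random sets and $E_n$ are events with $P_0^n(E_n)\to1$, then by Fubini's theorem and
Markov's inequality,
\begin{equation}\label{eq:test}
  N_n(\cA_n)=O_P\Bigl(\int_{\cA_n}Q^n(E_n)\,d\Pi\Bigr).
\end{equation}
In particular $N_n(\cA_n)=O_P(\Pi(\cA_n))$. By Fernique's theorem and scaling,
$\Pi(\osc(B;I)>t)\le C\exp(-ct^2|I|^{-2H})$ for every interval $I$. Let $O(\ep,\delta)$
be the event that $\osc(B;I)>\ep$ for some interval $I\subset[0,2]$ of length
$3\delta$. A union bound gives
\begin{equation}\label{eq:modulus}
  \Pi\bigl(O(\ep,\delta)\bigr)\le C\delta^{-1}\exp\bigl(-c\ep^2\delta^{-2H}\bigr).
\end{equation}

\begin{lemma}\label{lem:edge}
Let $s(\tht)=\sigma\tht^{-H}$. There is a $c>0$, depending only on $\gamma$, $\sigma$
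and $H$, such that whenever $\delta_n\to0$, $n\delta_n\to\infty$ and $R_n\ge1+\delta_n$,
\[
  N_n(\tht\ge R_n)=O_P\bigl(e^{-cn\delta_n}+e^{-c(R_n/\delta_n)^{2H}}\bigr).
\]
\end{lemma}

\begin{proof}
Let $I_-=[1-\delta_n,1]$ and $I_+=(1,1+\delta_n]$. Let $E_n$ be the event that $I_-$
contains at least $\gamma n\delta_n/2$ observations and $I_+$ contains none. Then
$P_0^n(E_n)\to1$. Given $\tht\ge R_n$, the oscillation of $s(\tht)B$ on $I_-\cup I_+$
exceeds $1$ with probability at most $C\exp(-c(R_n/\delta_n)^{2H})$. If it does not,
then $Q(I_+)\ge e^{-1}Q(I_-)$. Conditioning on the number of observations in
$I_-\cup I_+$ then gives $Q^n(E_n)\le(1+e^{-1})^{-\gamma n\delta_n/2}$. Apply
\eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $s(\cdot)$ be positive and continuously differentiable, and let the prior density of
$\tht$ be continuous and positive at $1$. Suppose that $\delta_n\to0$,
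$n\delta_n\to\infty$ and that for every $\ep>0$,
\begin{equation}\label{eq:suff}
  \Pi_n\bigl(\tht\le1+\delta_n,\ \osc(s(\tht)B-w;[0,1+\delta_n])\le\ep\bigr)\conv1.
\end{equation}
Then \eqref{eq:bvm} holds.
\end{lemma}

\begin{proof}
On $I_n=[T,1+\delta_n]$ we have $s(\tht)/s(1)\conv1$ uniformly, and $w$ is bounded.
So for some $\ep_n\downarrow0$ the product set
\[
  I_n\times\bigl\{B:\osc(s(1)B-w;[0,1+\delta_n])\le\ep_n\bigr\}
\]
has posterior mass tending to one, and we may condition on it. Uniformly over this set,
$\sup_{[0,\tht]}|\log q-w|=o_P(1)$. In particular $q(\tht)=\gamma+o_P(1)$ and
$(\PP_n-Q)\log q=\nu w+o_P(1)=o_P(1)$. Differentiating the log-likelihood for fixed $B$, we
find
\[
  \frac{d}{d\tht}\,n\PP_n\log q_{\tht,s(\tht)B}
  =-nq(\tht)+n\frac{s'(\tht)}{s(\tht)}(\PP_n-Q)\log q=-n\bigl(\gamma+o_P(1)\bigr).
\]
Given $B$, the posterior density of $y=n(\tht-T)$ is therefore proportional to
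$(1+o_P(1))\exp(-(\gamma+o_P(1))y)$ on $[0,n(1+\delta_n-T)]$, with remainders
uniform in $y$ and $B$. By dominated convergence it tends to $\gamma e^{-\gamma y}$ in
$L_1(0,\infty)$, uniformly in $B$. Averaging over $B$ proves the lemma.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:MAP}}\label{sub:proofMAP}

For $t\in\{T,1\}$, equip $\HH_t$ with the inner product
\[
  \langle u,v\rangle_t=\int_0^t\Bigl(\frac{u'v'}{ns^2}+p_0uv\Bigr).
\]
Its reproducing kernel $G_t$ is the Neumann Green function of
$-(ns^2)^{-1}\partial^2+p_0$. By the maximum principle, $G_t$ is nonnegative and bounded
by the Green function in which $p_0$ is replaced by $m=\min_{[0,1]}p_0$. With
$k=s\sqrt{nm}$, the latter equals $(k/m)\cosh(kx)\cosh(k(t-y))/\sinh(kt)$ for $x\le y$.
Hence, for $t\ge1/2$ and $s\in\cS$,
\begin{equation}\label{eq:green}
  0\le G_t(x,y)\le C\sqrt n\,e^{-c\sqrt n|x-y|},\qquad\int_0^tG_t(x,y)p_0(y)\,dy=1,
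\end{equation}
where the identity is the reproducing property for the constant function.
The function $G_t(x,\cdot)$ is convex on either side of $x$ and satisfies the
Neumann conditions. It therefore increases on $[0,x]$ and decreases on $[x,t]$.

\medskip\noindent\emph{Uniform consistency.}
Divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal cells. By Bernstein's inequality, with high
probability $|\nu(I)|\le n^{-1/7}P_0(I)$ for every cell $I$. Then
$|\nu(I)|\le n^{-1/7}P_0(I)+Cn^{-2/3}$ for every interval $I$. Put
$f_t(x)=\int_{[0,t]}G_t(x,y)\,d\nu(y)$. The upper level sets of $G_t(x,\cdot)$ are intervals, so
integration over the levels and \eqref{eq:green} give
\[
  \|f_t\|_\infty\le n^{-1/7}+Cn^{-1/6}
\]
for all $s\in\cS$ simultaneously. Let
$z=f_T+\int_0^TG_T(\cdot,y)w(y)p_0(y)\,dy$ and $r=z-w$. By \eqref{eq:green} and the continuity
of $w$, $\sup_{[0,T]}|r|=o_P(1)$ uniformly in $s$. The reproducing property gives
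\[
  \frac1{ns^2}\int_0^Tz'u'=\PP_nu-\int_0^Tp_0(1+r)u,\qquad u\in\HH_T.
\]
Subtracting this from \eqref{eq:EL}, we see that $\zeta=\hat v-z$ satisfies
\[
  \frac1{ns^2}\int_0^T\zeta'u'+\int_0^Tp_0\bigl(e^{\zeta+r}-1-r\bigr)u=0.
\]
Fix $\ep>0$ and take $u=\operatorname{sign}(\zeta)\max(|\zeta|-\ep,0)$. The first term is
nonnegative. Once $\|r\|_\infty$ is small enough, the second integrand is strictly
positive wherever $|\zeta|>\ep$. So $|\zeta|\le\ep$ on $[0,T]$. As $T\conv1$, the first
assertion follows.

\medskip\noindent\emph{The quadratic term.}
Since $\hat J_n(s)$ is increasing in $s$ and the claimed limit is continuous, it suffices
to prove the second assertion for fixed $s$. Write $G=G_1$, $f=f_1$, let $\|\cdot\|$ be the
norm of $\HH_1$, and put
\[
  \Gamma_n=n\|f\|^2=\frac1n\sum_{i,j=1}^n\bigl(G(X_i,X_j)-1\bigr).
\]
By \eqref{eq:green}, the diagonal part has variance $O(1)$. The off-diagonal part is a
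degenerate $U$-statistic with mean zero and variance at most
$2\iint G^2\,dP_0\,dP_0=O(\sqrt n)$. Let $0=\lambda_0<\lambda_1<\ldots$ be the Neumann
eigenvalues of $-u''=\lambda p_0u$ on $[0,1]$. Weyl's law states that
$\sqrt{\lambda_k}\sim\pi k/L$ (see \cite[Chapter~VI]{CH}; the min--max principle extends it
from smooth to continuous positive weights). By Mercer's theorem,
\[
  \int G(x,x)\,dP_0(x)=\sum_{k\ge0}\frac1{1+\lambda_k/(ns^2)}\sim\frac{sL\sqrt n}2.
\]
Hence $\Gamma_n/\sqrt n\conv sL/2$.

\medskip\noindent\emph{The maximum.}
Let $\tilde w$ be the piecewise linear interpolant of $w$ on $\lceil\sqrt n\rceil$ equal cells
of $[0,1]$. Then
\begin{equation}\label{eq:interp}
  \|\tilde w-w\|_\infty=O(n^{-\beta/2}),\qquad\|\tilde w'\|_2^2=O(n^{1-\beta}).
\end{equation}
Define $d(v)^2=P_0(v-w)^2+(ns^2)^{-1}\|v'\|_2^2$. Since $\beta>1/2$, we have
$n\,d(\tilde w)^2=o(\sqrt n)$ and $n\nu(\tilde w-w)=o_P(\sqrt n)$. By the triangle inequality,
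$d(v)$ and $\|v-\tilde w\|$ differ by at most $d(\tilde w)$. Now
\[
  J_1(v)=n\nu(v-w)-nP_0\phi(v-w)-\frac{\|v'\|_2^2}{2s^2}.
\]
So for any random $v\in\HH_1$ with $\|v-w\|_\infty=o_P(1)$,
\[
  J_1(v)=n\langle f,v-\tilde w\rangle_1-\tfrac n2\bigl(1+o_P(1)\bigr)d(v)^2+o_P(\sqrt n).
\]
The choice $v=\tilde w+f$ gives $J_1(v)=\Gamma_n/2+o_P(\sqrt n)$. For $v=\hat v$, bound the first
term by $n\|f\|(d(v)+d(\tilde w))$ and maximize over the value of $d(v)$. This gives
$J_1(\hat v)\le\Gamma_n/2+o_P(\sqrt n)$. Finally,
\[
  J_1(\tilde w+f)\le J_T(\tilde w+f)\le\hat J_n(s)=J_1(\hat v)+n(1-T)\hat p(T),
\]
and the last term is $O_P(1)$. Thus $\hat J_n(s)=\Gamma_n/2+o_P(\sqrt n)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:bulk} and~\ref{lem:gap}}\label{sub:proofFK}

Both proofs use the verification argument familiar from stochastic control. The data are
held fixed. Let $U_t=u+sB(t)$, let $F\ge0$ be of class $C^2$, let $\alpha\ge0$ be Lipschitz on
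$[0,\tau]$ and let $K(t,u)\ge0$ be continuous. By It\^o's formula, the process
\[
  M_t=\exp\Bigl(-\frac{\alpha(t)F(U_t)}s-\int_0^tK(y,U_y)\,dy\Bigr)\in(0,1]
\]
has drift $M_t\,\mathcal D(t,U_t)$, where
\[
  \mathcal D=\tfrac12\alpha^2(F')^2-K-\tfrac s2\alpha F''-\frac{\alpha'F}s.
\]
For a bounded function $k(t)$, compare the two quantities
\begin{equation}\label{eq:verify}
  \log\E\exp\Bigl(-\int_0^\tau K(t,U_t)\,dt\Bigr)
  \qquad\text{and}\qquad-\frac{\alpha(0)F(u)}s+\int_0^\tau k .
\end{equation}
If $\mathcal D\le k$ and $\alpha(\tau)=0$, the first is at most the second, because
$M_t\exp(-\int_0^tk)$ is a bounded supermartingale. If $\mathcal D\ge k$, the first is at
least the second, because that process is a bounded submartingale and $\alpha F\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
Under $\WW_s$ the value $U(x)$ has Lebesgue measure as its distribution. Given
$U(x)=u$, the paths to the left and right of $x$ are independent Brownian motions started at $u$.
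Hence $\psi_x=\psi_x^l\psi_x^r$, where $\log\psi_x^l(u)$ and $\log\psi_x^r(u)$ are the first
quantity in \eqref{eq:verify} with, respectively,
\[
  \tau=x,\quad K(t,u)=n\hat p(x-t)\phi(u),\qquad\text{and}\qquad
  \tau=T-x,\quad K(t,u)=n\hat p(x+t)\phi(u).
\]

For the upper bound, let $\delta\in(0,1/4)$ and choose a Lipschitz function $\rho$ with
$(1-2\delta)\sqrt{p_0}\le\rho\le(1-\delta)\sqrt{p_0}$. By Lemma~\ref{lem:MAP}, with high
probability $T>1/2$ and $\hat p-\rho^2\ge c$ for all $s\in\cS$. Take $F=\Phi_-$ and, in the
two cases,
\[
  \alpha(t)=\sqrt n\,\rho(x-t)\min\Bigl(1,\frac{x-t}\delta\Bigr),\qquad
  \alpha(t)=\sqrt n\,\rho(x+t)\min\Bigl(1,\frac{T-x-t}\delta\Bigr).
\]
Then $\alpha(\tau)=0$ and $|\alpha'|\le C\sqrt n$. By \eqref{eq:minus}, for large $n$,
\[
  \mathcal D\le-\tfrac s2\alpha-cn\phi+C\sqrt{n\phi}+C\sqrt n\,\phi\le-\tfrac s2\alpha+C,
\]
with constants independent of $x$ and $s$. The two values of $\alpha(0)$ add up to at least
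$\sqrt n\rho(x)$. Therefore
\[
  \log\psi_x(u)\le-\sqrt n\Bigl(\frac s2\int_\delta^{T-\delta}\rho
   +\frac{\rho(x)}s\Phi_-(u)\Bigr)+C.
\]

For the lower bound, choose a Lipschitz $\rho$ with
$(1+\delta)\sqrt{p_0}\le\rho\le(1+2\delta)\sqrt{p_0}$, so that $\rho^2-\hat p\ge c$ with high
probability. For $\psi_T=\psi_T^l$ take $F=\Phi_+$ and $\alpha(t)=\sqrt n\rho(T-t)$. By
\eqref{eq:plus}, for large $n$,
\[
  \mathcal D\ge-\tfrac s2\alpha+cn(F')^2-C\sqrt n\,|F'|-C\sqrt n\,(F')^2\ge-\tfrac s2\alpha-C.
\]
Therefore
\[
  \log\psi_T(u)\ge-\sqrt n\Bigl(\frac s2\int_0^T\rho+\frac{\rho(T)}s\Phi_+(u)\Bigr)-C.
\]
Both assertions follow on taking $\delta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Start $U$ at $\log\lambda$ and take $K(t,u)=e^u$ and $F(u)=\sqrt8\,e^{u/2}$. Then
\[
  \mathcal D=\frac{\alpha^2-1}8\,F^2-\Bigl(\frac{s\alpha}8+\frac{\alpha'}s\Bigr)F.
\]
This is bounded above by a constant for $\alpha(t)=(1-\ep)(1-t/\tau)$, and bounded below by
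a constant for $\alpha(t)=1+\ep$. Apply \eqref{eq:verify}.
\end{proof}

\subsection{Proofs of Subsection~\ref{sub:BM}}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
We first locate the posterior. Apply Lemma~\ref{lem:edge} with $\delta_n=k/\sqrt n$ and
$R_n=k^2$. It gives $N_n(\tht\ge k^2)=O_P(e^{-ck\sqrt n})$. By Corollary~\ref{cor:main},
\begin{equation}\label{eq:denom}
  D_n\ge\exp\bigl(-(a+o_P(1))\sqrt n\bigr).
\end{equation}
So $\Pi_n(\tht\ge k^2)\conv0$ for large fixed $k$. It remains to compare
$\{\tht\le1+\ep\}$ with subintervals of $[1+\ep,k^2]$, using Corollary~\ref{cor:main}. We have
$\Lambda\ge2\sqrt{ab}$, with equality only at
\[
  \tht=\frac ab=\frac{\sigma^2L}{4\kappa\sqrt\gamma}=\frac{4\sigma^2}{\sigma_c^2}.
\]
If $\sigma<\sigma_c$, then $2\sqrt{ab}>a$ and the posterior concentrates at $1$. If
$\sigma>\sigma_c$, then $a/b>4$ and $2\sqrt{ab}<a/\sqrt{1+\ep}$ for small $\ep$, which proves
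(ii). If $\sigma=\sigma_c$, then $\Lambda>a$ except at $\tht=4$, which proves (iii). For any
$\sigma$ we have $\Lambda(1)=a+b>a$, so $\Lambda>a$ on some interval $[1,r]$ with $r>1$. The
posterior conditioned on $\tht\le r$ then concentrates at $1$. It is the posterior for a
truncated prior, for which \eqref{eq:denom} remains valid.

It now suffices to show that concentration at $1$ implies \eqref{eq:suff}. Fix $t>0$, and take
$c$ from Theorem~\ref{thm:main}(ii) with $\cS=[\sigma/2,2\sigma]$. Choose $\ep\in(0,1)$
such that $a-a/\sqrt{1+\ep}<c/2$. By Theorem~\ref{thm:main} and the monotonicity of $S_n$ in
$\tht$, the set
\begin{equation}\label{eq:bad}
  \bigl\{\tht>1+tn^{-1/2}\bigr\}\cup\bigl\{s(\tht)B\in A_t\bigr\},
\end{equation}
intersected with $\{\tht\le1+\ep\}$, has $N_n$-measure at most
$\exp(-(a+c/2+o_P(1))\sqrt n)$. By \eqref{eq:denom} and concentration at $1$, the posterior mass
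of \eqref{eq:bad} tends to zero. This remains true for $t=t_n$ if $t_n\downarrow0$ slowly enough,
and we may take $t_n\ge n^{-1/4}$.

Put $\delta_n=t_nn^{-1/2}$. For every $\ep>0$, \eqref{eq:modulus} gives
$N_n(O(\ep,\delta_n))=O_P(n\exp(-c\ep^2\sqrt n/t_n))$, which is $o_P(D_n)$. With high probability,
every point of $[0,1+\delta_n]$ lies within $3\delta_n$ of $[0,T]\cap n^{-1}\mathbb Z$. For
$\tht\ge T$, outside \eqref{eq:bad} and $O(\ep,\delta_n)$ we therefore have
\[
  \osc(s(\tht)B-w;[0,1+\delta_n])\le t_n+C\ep+C\delta_n^\beta .
\]
This proves \eqref{eq:suff}, and Lemma~\ref{lem:exp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Now $s(\tht)=\sigma$ for all $\tht$. Theorem~\ref{thm:main} gives
$D_n\ge cn^{-1}S_n(\sigma,T)$ with high probability, and hence \eqref{eq:denom}. By monotonicity in
$\tht$, the whole of \eqref{eq:bad} has $N_n$-measure at most $2e^{-c\sqrt n}S_n(\sigma,T)$. Its
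posterior mass thus tends to zero for every $t>0$, and the proof ends as before.
\end{proof}

\subsection{Proofs of Subsection~\ref{sub:fBM}}

We use the following facts on $B$, whose Cameron--Martin norm is denoted $\|\cdot\|_B$. For
(a)--(c) see \cite{LS,Lifshits}; (c) was proved in \cite{MR}, and (d) is Royen's Gaussian
correlation inequality \cite{Royen}.
\begin{itemize}
\item[(a)] If $f$ is continuous and compactly supported with Fourier transform $\mathcal Ff$, then
$\|f-f(0)\|_B^2\le C\int|\mathcal Ff(\xi)|^2|\xi|^{2H+1}\,d\xi$. This follows from the spectral
representation of $B$.
\item[(b)] For a symmetric Borel set $A$ of paths, $\Pi(B-f\in A)\ge e^{-\|f\|_B^2/2}\,\Pi(B\in A)$.
\item[(c)] For $0<\ep\le1$, $\Pi(\sup_{[0,2]}|B|\le\ep)\ge\exp(-C\ep^{-1/H})$.
\item[(d)] For closed, convex, symmetric sets, $\Pi(B\in A\cap A')\ge\Pi(B\in A)\,\Pi(B\in A')$.
\end{itemize}
By (a) and Plancherel's theorem, for every $h>0$,
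\begin{equation}\label{eq:CM}
  \|f-f(0)\|_B^2\le Ch^{-2H-1}\times
  \begin{cases}
   \|f\|_2^2+h^2\|f'\|_2^2,&H<1/2,\\
   h^2\|f'\|_2^2+h^4\|f''\|_2^2,&H>1/2.
  \end{cases}
\end{equation}
The denominator is bounded with a version of Lemma~8.1 in \cite{GGV}.

\begin{lemma}\label{lem:KL}
Let $\ep_n\to0$ and $n\ep_n^2\to\infty$. Suppose that for some constants $u_n$ and all
$(\tht,B)\in\cA_n$, we have $\tht\ge1$ and the path $v=s(\tht)B+u_n$ satisfies
$\sup_{[0,1]}|v-w|\le\ep_n$ and $\int_1^\tht e^v\le\ep_n^2$. Then
$D_n\ge\Pi(\cA_n)e^{-3n\ep_n^2}$ with high probability.
\end{lemma}

\begin{proof}
On $\cA_n$ we have $\log\int_0^\tht e^v\le P_0(v-w)+2\ep_n^2$. So the log-likelihood ratio is at
least $n\nu(v-w)-2n\ep_n^2$. The average of $n\nu(v-w)$ under $\Pi(\cdot\,|\cA_n)$ has mean zero and
variance at most $n\ep_n^2$. Apply the inequalities of Jensen and Chebyshev.
\end{proof}

From here on $h=n^{-1/(2H+1)}$, so that $nh^{2H}=1/h$.

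\begin{proof}[Proof of Theorem~\ref{thm:fBM}(i)]
We may assume that $1/2<\beta\le H$. Extend $w$ from $[0,2]$ to a compactly supported
$\beta$-H\"older function, and let $f$ be its convolution with a smooth, compactly supported kernel
of width $h$. Then $\sup_{[0,2]}|f-w|\le Ch^\beta$, $\|f'\|_2\le Ch^{\beta-1}$ and
$\|f''\|_2\le Ch^{\beta-2}$. By \eqref{eq:CM}, $\|f-f(0)\|_B^2\le Cnh^{2\beta}$. Since
$h^{-\beta/H}\le1/h\le nh^{2\beta}$, (b) and (c) show that the set
\[
  \Bigl\{1\le\tht\le1+n^{-1},\ \sup_{[0,2]}|s(\tht)B+f(0)-f|\le h^\beta\Bigr\}
\]
has prior mass at least $\exp(-Cnh^{2\beta})$. Lemma~\ref{lem:KL} gives
$D_n\ge\exp(-Cnh^{2\beta})$ with high probability.

Put $\delta_n=1/\lceil h^{-1}\log n\rceil$. Then $h^{2\beta}=o(\delta_n)$, so every set of
$N_n$-measure $O_P(e^{-cn\delta_n})$ has vanishing posterior mass. Fix a small $\ep>0$. Because
$\delta_n^{-2H}\ge nh\ge n\delta_n$, this applies to $\{\tht\ge1+\delta_n\}$ by Lemma~\ref{lem:edge},
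and to $O(\ep,\delta_n)$ by \eqref{eq:modulus}.

Divide $[0,1]$ into cells of length $\delta_n$. Let $E_n$ be the event that
$|\PP_n(I)/P_0(I)-1|\le\ep$ for all cells $I$. By Chernoff's bound, $P_0^n(E_n)\to1$, while
$Q^n(E_n)\le e^{-cn\delta_n}$ if $|Q(I)/P_0(I)-1|>2\ep$ for some cell. By \eqref{eq:test}, such $Q$
also have vanishing posterior mass.

Consider any remaining pair $(\tht,B)$ with $\tht\ge T$, and assume $T>1-\delta_n$, as holds with
high probability. On each cell in $[0,1-\delta_n]$, the function $\log q-w$ oscillates by at most
$C\ep$ and the $P_0$-average of $q/p_0$ is within $2\ep$ of one. Hence $|\log q-w|\le C\ep$ on
$[0,1-\delta_n]$. Using the bound on the oscillation of $B$ once more, we get
$\osc(s(\tht)B-w;[0,1+\delta_n])\le C\ep$. Lemma~\ref{lem:exp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fBM}(ii)]
We prove two bounds, which together imply the assertion:
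\begin{align}
  &D_n\ge e^{-\ep/h}\ \text{ with high probability, for every }\ep>0,\label{eq:low}\\
  &N_n(\tht\le R)=O_P(e^{-c/h})\ \text{ for every }R>1\text{ and some }c=c(R)>0.\label{eq:up}
\end{align}

\noindent\emph{Proof of \eqref{eq:low}.}
Since $H<1/2$, we have $\sqrt n\log n=o(1/h)$ and $n^{-1/4}=o(h^H)$. Fix $t>0$ and $R>2$. Let $f$ be
the interpolant $\tilde w$ of \eqref{eq:interp} on $[0,1]$, and let
\[
  f(x)=w(1)-\min\bigl(\sqrt n(x-1),\log n\bigr),\qquad1\le x\le2R.
\]
Continue $f$ linearly to zero on $[-1,0]$ and on $[2R,2R+1]$, and by zero elsewhere. By
\eqref{eq:CM} with width $1$, $\|f-f(0)\|_B^2=O(\sqrt n\log n)$. Write $\Delta=s(\tht)B+f(0)-f$ and
\[
  \cA_n=\Bigl\{R\le\tht\le2R,\ \sup_{[0,1]}|\Delta|\le th^H,\ \sup_{[0,2R]}|\Delta|\le1\Bigr\}.
\]
As $\int_1^{2R}e^f=O(n^{-1/2})$, Lemma~\ref{lem:KL} applies with $\ep_n=2th^H$. For $\tht\ge R$ we
have $s(\tht)\le\sigma R^{-H}$, so (b), (d) and (c) give
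\[
  \log\Pi(\cA_n)\ge-\frac{C(\sigma/t)^{1/H}}{Rh}-O(\sqrt n\log n),
\]
where $C$ depends only on $H$. Thus, with high probability,
$h\log D_n\ge-12t^2-C(\sigma/t)^{1/H}/R-o(1)$. Choose $t$ small and then $R$ large.

\medskip\noindent\emph{Proof of \eqref{eq:up}.}
Since $T>1/2$ with high probability, it suffices to consider $\tht\in[1/2,R]$. Let
$K=\lfloor\lambda/h\rfloor$, with $\lambda>0$ to be chosen. Divide $[0,1/2]$ into $K$ equal blocks
and each block into four equal cells. Let $I_j$ and $I_j'$ be the second and fourth cells of block
$j$. Let $\chi_j$ be the continuous function that equals $1$ on $I_j$, is linear on the first and
third cells of the block, and vanishes elsewhere. By \eqref{eq:CM} with width $1/K$,
\[
  \Bigl\|\sum_jy_j\chi_j\Bigr\|_B^2\le CK^{2H}\sum_jy_j^2,\qquad y\in\RR^K.
\]
So for a small constant $c_1>0$ and i.i.d.\ standard normal $\xi_j$, the covariance of
$c_1K^{-H}\sum\xi_j\chi_j$ is dominated by that of $B$. We may therefore write
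\[
  B=B^*+c_1K^{-H}\sum_j\xi_j\chi_j,
\]
with $B^*$ a continuous Gaussian process independent of $(\xi_j)$.

Put $r_j=Q(I_j)/Q(I_j\cup I_j')$ and let $r_j^0$ be the same ratio under $P_0$. Note that
$r_j^0\to1/2$ uniformly in $j$. The logit of $r_j$ equals $s(\tht)c_1K^{-H}\xi_j$ plus a function of
$(\tht,B^*)$. For a constant $M$, call $j$ \emph{close} if $|r_j-r_j^0|\le M\sqrt{K/n}$. Given
$(\tht,B^*)$, these events are independent. For large $n$ each has probability at most
\begin{equation}\label{eq:close}
  CR^HMK^H\sqrt{K/n}\le CR^HM\lambda^{H+1/2}.
\end{equation}

Let $k_j$ and $m_j$ be the numbers of observations in $I_j$ and in $I_j\cup I_j'$. Call $j$
\emph{accepted} if $|k_j-m_jr_j^0|\le\sqrt{m_j}$. With $c_0=\frac18\min_{[0,1]}p_0$, let $E_n$ be the
event that $m_j\ge c_0n/K$ for all $j$ and at least $K/2$ indices are accepted. Given $(m_j)$, the
$k_j$ are independent binomial variables. Under $P_0$ each index is accepted with conditional
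probability at least $3/4$, by Chebyshev's inequality. Chernoff's bound then gives $P_0^n(E_n)\to1$.

Now suppose that $j$ is not close and $m_j\ge c_0n/K$. Acceptance of $j$ then forces
$|k_j-m_jr_j|\ge(M\sqrt{c_0}-1)\sqrt{m_j}$. By Chebyshev's inequality we can choose $M$ so that this
has conditional $Q^n$-probability at most $4^{-4}$. Next choose $\lambda$ so that \eqref{eq:close} is
at most $4^{-4}$.

Among at most $K$ independent events of probability at most $4^{-4}$, the chance that $K/4$ or more
occur is at most $2^K4^{-K}=2^{-K}$. Hence, outside a set of prior mass at most $2^{-K}$, fewer than
$K/4$ indices are close. In that case $E_n$ requires acceptance of at least $K/4$ indices that are
not close, so $Q^n(E_n)\le2^{-K}$. By \eqref{eq:test}, $N_n(1/2\le\tht\le R)=O_P(2^{-K})$, which
proves \eqref{eq:up}.
\end{proof}

\end{document}
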